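\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\conf}{\mathrm{conf}}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Lip}{C_{\mathrm{Lip}}}

\title{A Short Proof of the Minimax Regret of Transfer Learning\\ for Nonparametric Contextual Dynamic Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
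\maketitle

\begin{abstract}
A seller entering a new market can often draw on sales records from an old one. \citet{wang} quantified the value of such records under covariate shift, through a regret upper bound for their TLDP algorithm and a minimax lower bound that matches it up to a logarithmic factor. We give short, self-contained proofs of both bounds. The upper bound follows from one pathwise inequality, in place of three separate regret analyses. The lower bound follows from Pinsker's inequality applied to a single round. The rates and the logarithmic factor are unchanged, the constants are explicit and free of the dimension, and a condition on a tuning constant is removed. One line of the published pseudocode needs to be corrected, since the upper bound is false as printed. Our proof gives the stated bound for the corrected algorithm, and the same bound with one additional term for the printed one.
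\end{abstract}

\section{Introduction}\label{sec-intro}

In contextual dynamic pricing, a seller learns how revenue depends on the price and on customer features while sales are under way. Without a parametric model \citep[e.g.][]{chengallego} this learning is slow, which makes data from a related market valuable.

The covariate shift model describes markets that share a reward function but attract different customers. \citet{kpotufe} measured such a shift by a transfer exponent, and \citet{suk} and \citet{cai} carried this notion to bandits with finitely many arms. For a continuum of prices, \citet{wang} adapted the contextual zooming algorithm of \citet{slivkins}, under the name Transfer Learning for Dynamic Pricing (TLDP). Their main result identifies the minimax regret, up to a logarithmic factor, as
\[
n_Q\Big\{n_Q+(\kappa n_P)^{\frac{d+3}{d+3+\gamma}}\Big\}^{-\frac1{d+3}}.
\]
Here $n_Q$ is the selling horizon, $n_P$ is the source sample size, $d$ is the covariate dimension, and $\gamma$ and $\kappa$ describe how well the source covers covariates and prices. Later work on transfer in pricing \citep[e.g.][]{zhang,chen2026} concerns shifts in preferences, and we know of no other proof of this result.

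\subsection{List of contributions}

Firstly, we give a short proof of the upper bound, Theorem~1 of \citet{wang}. Let $M$ be the larger of the two terms in the braces above, and let $\rho$ be the desired regret per round. On every sample path, the radii of the large balls used by the algorithm add up to at most $M\rho$. The probability that it uses any large ball is at most $n_Q/M$. The product is $n_Q\rho$, whichever dataset dominates.

Secondly, we give a short proof of the lower bound, Theorem~2 of \citet{wang}. The source covariate distribution is given by one formula, and its transfer exponent follows from the subadditivity of a concave function. No packing of hypotheses or Fano-type theorem is needed.

Finally, we settle what the upper bound requires of the algorithm. The price has to be chosen again after the partition is refined. The original proof relies on this, but the original pseudocode omits it, and Example~\ref{ex} shows that the bound then fails. We analyse both versions together.

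\subsection{Notation and organization}

Write $\cX=[0,1]^d$ with $d\ge1$, $\cZ=\cX\times[0,1]$ and $[n]=\{1,\dots,n\}$. Distances are in the $\ell_\infty$-norm. The closed balls of $\cZ$ and $\cX$ are $B(z,r)$ and $B_{\cX}(x,r)$, and a ball $B$ has centre $c(B)$ and radius $r(B)$. Sums over $r$ run through the dyadic radii $1,1/2,1/4,\dots$

Sections~\ref{sec-model} and~\ref{sec-alg} describe the model and the algorithm, Section~\ref{sec-minimax} states the theorems and Section~\ref{sec-conclusion} concludes. The Appendices contain the complete proofs.

\section{Problem formulation}\label{sec-model}

We work in the model of \citet{wang}. An unknown reward function $f\colon\cZ\to[0,1]$ is common to both markets. The source data are $n_P$ independent triplets $(X_i^P,p_i^P,Y_i^P)\in\cZ\times[0,1]$. Each pair $(X_i^P,p_i^P)$ has law $\mu$, with covariate marginal $P_X$, and $\E(Y_i^P\mid X_i^P,p_i^P)=f(X_i^P,p_i^P)$.

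In round $t\in[n_Q]$, a covariate $X_t\sim Q_X$ arrives, independently of the source data and the past. The seller posts a price $p_t\in[0,1]$, possibly at random, and earns $Y_t\in[0,1]$ with $\E(Y_t\mid\cG_t)=f(X_t,p_t)$. Here $\cG_t$ contains everything known to the seller just before $Y_t$ is revealed. With $f^*(x)=\max_pf(x,p)$, the regret is
\[
R=\sum_{t=1}^{n_Q}\E\{f^*(X_t)-f(X_t,p_t)\}.
\]

\begin{assumption}\label{ass-lip}
For all $z,z'\in\cZ$, $|f(z)-f(z')|\le\Lip\|z-z'\|_\infty$.
\end{assumption}

\begin{assumption}\label{ass-Q}
For some $0<c_Q<C_Q$, all $x\in\supp(Q_X)$ and all $r\in(0,1]$, $c_Qr^d\le Q_X(B_{\cX}(x,r))\le C_Qr^d$.
\end{assumption}

\begin{definition}[Transfer exponent]\label{def-gamma}
The transfer exponent is the least $\gamma\in[0,\infty]$ such that, for some $c_\gamma\in(0,1]$,
\[
P_X(B_{\cX}(x,r))\ge c_\gamma r^\gamma Q_X(B_{\cX}(x,r)),\qquad x\in\supp(Q_X),\ r\in(0,1].
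\]
\end{definition}

\begin{definition}[Exploration coefficient]\label{def-kappa}
The exploration coefficient is the largest $\kappa\in[0,1]$ such that
\[
\mu\big(B_{\cX}(x,r)\times J\big)\ge 2r\kappa\,P_X(B_{\cX}(x,r))
\]
for all $x\in\supp(P_X)$, $r\in(0,1/2]$ and closed intervals $J\subset[0,1]$ of length $2r$.
\end{definition}

Taking $r=1$ shows that $c_Q\le1$. As in the original theorems, which involve $c_\gamma$, the least exponent is assumed to be attained. Throughout, we write
\[
S=(\kappa n_P)^{\frac{d+3}{d+3+\gamma}},\qquad N=n_Q+S,\qquad M=n_Q\vee S,\qquad L=\log M.
\]
When $\gamma=\infty$, the exponent in $S$ is zero, so that $S\le1$, and $u^\gamma=0$ for $0\le u<1$.

\section{Transfer learning algorithm}\label{sec-alg}

TLDP has an index constant $C_I$ and a smallest radius $\tilde r$. It maintains a growing collection of \emph{active} balls, starting from the root $\cZ$, which is regarded as a ball of radius one.

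\medskip\noindent\textbf{Samples and indices.} The sample of an active ball $B$ consists of the $n^P(B)$ source observations that lie in $B$ and the $n^Q(B)$ target observations credited to $B$ so far. This is the bookkeeping in the pseudocode and proofs of \citet{wang}. Let $n(B)$ be the size of the sample and $v(B)$ its mean revenue. Define
\begin{gather*}
\conf(B)=2\sqrt{L/n(B)},\qquad I^{\mathrm{pre}}(B)=v(B)+C_Ir(B)+\conf(B),\\
I(B)=C_Ir(B)+\min_{B'\text{ active}}\big\{I^{\mathrm{pre}}(B')+C_I\|c(B)-c(B')\|_\infty\big\},
\end{gather*}
with $I^{\mathrm{pre}}(B)=\infty$ if $n(B)=0$.

\medskip\noindent\textbf{Partitioning.} The domain $\dom(B)$ is what remains of $B$ after all active balls of smaller radius are removed. In round $t$, an active ball is \emph{relevant} if its domain meets $\{X_t\}\times[0,1]$. Let $\omega(B)=\lceil L/r(B)^2\rceil$. We call $B$ \emph{ripe} if it passes the refinement test of TLDP, that is, if
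\[
r(B)\ge2\tilde r\qquad\text{and}\qquad\big(\,n^P(B)>\omega(B)\ \text{ or }\ n^Q(B)\ge\omega(B)\,\big).
\]

\begin{algorithm}[ht]
\caption{TLDP, round $t$}\label{alg}
\begin{algorithmic}[1]
\State Observe $X_t$.
\State Select a relevant ball $B$ of largest index $I(B)$, and a price $p$ with $(X_t,p)\in\dom(B)$.
\State If $B$ is ripe, activate its child $B((X_t,p),r(B)/2)$ and \textbf{return to line 2}.
\State Post $p_t=p$, observe $Y_t$ and credit the observation to $B$.
\end{algorithmic}
\end{algorithm}

\citet{wang} make the choices in line 2 uniformly at random; our analysis allows any rule.

\medskip\noindent\textbf{The corrected line.} The original pseudocode differs from Algorithm~\ref{alg} only in the words in bold. It keeps $p$, replaces $B$ by the child and repeats line 3. We call this the \emph{printed version}. The original proof treats the ball that maximizes the index and the ball that is credited as one and the same. This is true of Algorithm~\ref{alg} but not of the printed version, and the difference matters.

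\begin{example}\label{ex}
Take any instance with $\gamma<\infty$, $\kappa>0$ and $f(x,p)=p$. The printed version draws $p_1$ while only the root is active, so $p_1$ is uniform on $[0,1]$ and $R\ge1/2$ for every $n_P$. The claimed bound, \eqref{eq-upper} below, tends to zero as $n_P\to\infty$ with $n_Q$ fixed.
\end{example}

\section{Minimax optimality}\label{sec-minimax}

We state the upper bound first.

\begin{theorem}\label{thm-upper}
Let Assumptions~\ref{ass-lip} and~\ref{ass-Q} hold, and let $N\ge2$, $C_I\ge\Lip$ and $\tilde r=C_r(N^{-1}\log N)^{1/(d+3)}$ for some $C_r>0$. There is a constant $C$, depending only on $C_I$, $C_r$, $c_\gamma$ and $c_Q$, such that Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq-upper}
R\le Cn_Q\Big\{n_Q+(\kappa n_P)^{\frac{d+3}{d+3+\gamma}}\Big\}^{-\frac1{d+3}}\log^{\frac1{d+3}}\Big\{n_Q+(\kappa n_P)^{\frac{d+3}{d+3+\gamma}}\Big\}.
\end{equation}
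The printed version satisfies \eqref{eq-upper} with $6(10C_I+8)\,n_Q^{d/(d+1)}$ added to the right-hand side.
\end{theorem}

\citet{wang} also assume that $C_r^4c_\gamma c_Q\ge8$. We do not need this condition, and when it holds our bound reads $R\le40(1+C_I)n_Q\tilde r$. The requirement $N\ge2$ is automatic for $n_Q\ge2$. Some such requirement is necessary, because the right-hand side of \eqref{eq-upper} vanishes at $N=1$.

The additional term is absorbed whenever $N/\log N\le n_Q^{(d+3)/(d+1)}$, so in that range \eqref{eq-upper} also holds for the printed version, with a larger $C$. By Example~\ref{ex}, the term cannot be dropped in general. We do not claim that its order is sharp.

We next state the matching lower bound.

\begin{theorem}\label{thm-lower}
Fix $\gamma\in[0,\infty]$, $\kappa\in[0,1]$, $c_\gamma,c_Q\in(0,1]$ and $\Lip>0$. Let $\mathcal I$ be the class of instances that satisfy Assumptions~\ref{ass-lip}--\ref{ass-Q} and Definitions~\ref{def-gamma}--\ref{def-kappa} with these parameters. For all $n_Q\ge1$ and $n_P\ge0$, every policy satisfies
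\[
\sup_{\mathcal I}R\ge\frac{\Lip\wedge1}{288}\,n_Q\Big\{n_Q+(\kappa n_P)^{\frac{d+3}{d+3+\gamma}}\Big\}^{-\frac1{d+3}}.
\]
\end{theorem}

Setting $n_P=0$ gives the target-only rate $n_Q^{(d+2)/(d+3)}$, stated as a corollary by \citet{wang}. For Lipschitz contextual bandits, lower bounds with this exponent go back to \citet{lu} and \citet{slivkins}. The closest earlier result with source data is that of \citet{cai}, where the number of arms is constant. Appendix~\ref{app-compare} compares the arguments.

\section{Conclusion}\label{sec-conclusion}

The minimax regret of pricing under covariate shift can be derived from the inequalities of Hoeffding, Chernoff and Pinsker and a few lines of counting. The proof also shows that TLDP should refine its partition before it commits to a price. We have not addressed the logarithmic gap between the two theorems, or the dependence of the tuning of TLDP on $\gamma$ and $\kappa$.

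\appendix
\section*{Appendices}

Appendix~\ref{app-compare} records what is borrowed and what is simplified. Theorems~\ref{thm-upper} and~\ref{thm-lower} are proved in Appendices~\ref{app-upper} and~\ref{app-lower}.

\section{Comparisons with earlier proofs}\label{app-compare}

\begin{itemize}
\item \citet[Section~4]{slivkins} analysed zooming without source data. The comparison of a ball with its parent, the separation of centres, the sum over radii and the charging of a round to a new child are his ideas, and our martingale for the target noise follows his Claim~4.3. We prove each in the form that we need.

\item For the upper bound, \citet{wang} prove a maximal inequality by peeling, establish concentration separately in three regimes, and decompose the regret separately in each. We keep their Chernoff estimate of source counts. The regimes disappear because we separate large balls from small ones at a scale $\rho$ chosen in the analysis, and then use the single bound \eqref{eq-count}. Peeling is replaced by a plain union bound, which converges because each confidence interval may err by $\rho$. This union bound also covers the dependence of the active balls on the source revenues, whereas the original concentration lemma treats the ball as fixed.

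\item For the lower bound, \citet{wang} use a Varshamov--Gilbert code, a semi-metric on policies, a price chosen according to the policy and a multiple-hypothesis testing theorem. We use none of these. We follow the averaging argument of \citet{auer}, which \citet{kleinberg}, \citet{lu} and \citet{slivkins} applied to Lipschitz bandits. Placing source mass where the reward is uninformative is an idea of \citet{kpotufe}. Our addition is the distribution \eqref{eq-F}, which has transfer exponent exactly $\gamma$ with $c_\gamma=1$.
\end{itemize}

\section{Proof of Theorem~\ref{thm-upper}}\label{app-upper}

The main argument is in Appendix~\ref{app-main}. Its only lemma is in Appendix~\ref{app-aux}.

\subsection{Proof of Theorem~\ref{thm-upper}}\label{app-main}

\begin{proof}
Let $h=(N^{-1}\log N)^{1/(d+3)}$ and $A=C_r\vee\{8/(c_\gamma c_Q)\}^{1/4}\ge1$. Let $\rho$ be the integer power of two with $Ah\le\rho<2Ah$, so that $\rho\ge\tilde r$. If $\rho\ge1$, then $R\le n_Q\le 2An_Qh$ and we are done. Assume therefore that $\rho\le1/2$. Since $N/2\le M\le N$, we have $M\rho^{d+3}\ge4\log N/(c_\gamma c_Q)\ge1$, and hence
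\begin{equation}\label{eq-scale}
c_\gamma c_QM\rho^{d+3}\ge4L,\qquad M\ge\rho^{-(d+3)}\ge\rho^{-4},\qquad L\ge1.
\end{equation}
In particular $\omega(B)\le2L/r(B)^2$. Call a ball \emph{large} if its radius is at least $2\rho$; every other active ball has radius at most $\rho$. Define the events
\begin{align*}
\cE_1&=\{\text{at all times, }|v(B)-f(c(B))|\le C_Ir(B)+\conf(B)+\rho\text{ for all active $B$ with }n(B)\ge1\},\\
\cE_2&=\{n^P(B)>\omega(B)\text{ for every large ball $B$ that is ever active}\}.
\end{align*}
Let $B_t$ be the last ball selected in line 2 during round $t$. Steps 1 and 2 apply to both versions of the algorithm.

\medskip\noindent\textbf{Step 1. The regret of one round.} With $C_1=10C_I+8$, we claim that on $\cE_1$,
\begin{equation}\label{eq-round}
f^*(X_t)-f(X_t,p_t)\le C_1r(B_t)+2\rho.
\end{equation}
This is clear if $B_t$ is the root. Otherwise write $r=r(B_t)$, and consider the moment at which $B_t$ is selected. Every active $B$ has $I^{\mathrm{pre}}(B)\ge f(c(B))-\rho$. As $f$ is $C_I$-Lipschitz, it follows that $I(B)\ge\max_Bf-\rho$. Let $p^*$ be an optimal price at $X_t$. A smallest active ball containing $(X_t,p^*)$ is relevant, so $I(B_t)\ge f^*(X_t)-\rho$.

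The parent $B'$ of $B_t$ has radius $2r$ and contains $c(B_t)$. It is ripe, so $n(B')\ge\omega(B')$ and $\conf(B')\le4r$. Therefore
\[
I(B_t)\le I^{\mathrm{pre}}(B')+3C_Ir\le f(c(B'))+(7C_I+8)r+\rho\le f(X_t,p_t)+C_1r+\rho,
\]
where the last inequality holds because $(X_t,p_t)$ is within $3r$ of $c(B')$. This proves \eqref{eq-round}.

\medskip\noindent\textbf{Step 2. The sum of the radii.} The centre of a new ball of radius $r$ was chosen in the domain of a bigger ball, so it lies outside all earlier balls of radius $r$. Thus a cube of side $r$ holds at most one such centre, and at most $r^{-(d+1)}$ balls of radius $r$ are ever active. As all radii are at least $\tilde r$, this also shows that each round terminates.

Suppose that $B_t$ is large and is not ripe when selected. Then $n^P(B_t)\le\omega(B_t)$, so $\cE_2$ fails. Also $n^Q(B_t)<\omega(B_t)$ and the round is credited to $B_t$, so a ball of radius $r$ accounts for at most $2L/r^2$ such rounds. By \eqref{eq-scale}, the radii in these rounds add up to at most
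\[
\sum_{r\ge2\rho}r\cdot r^{-(d+1)}\cdot\frac{2L}{r^2}\le2L\rho^{-(d+2)}\le M\rho.
\]
Hence, on every sample path,
\begin{equation}\label{eq-count}
\sum_{t\colon B_t\text{ not ripe}}r(B_t)\le n_Q\rho+M\rho\,\mathbf 1\{\cE_2^c\}.
\end{equation}

\medskip\noindent\textbf{Step 3. Taking expectations.} Lemma~\ref{lem} gives $\P(\cE_1^c)\le\rho^2/\tilde r$ and $\P(\cE_2^c)\le n_Q/M$. In Algorithm~\ref{alg}, $B_t$ is never ripe. So \eqref{eq-round} and \eqref{eq-count} yield
\[
R\le n_Q\P(\cE_1^c)+2n_Q\rho+C_1\{n_Q\rho+M\rho\,\P(\cE_2^c)\}\le(\rho/\tilde r+2+2C_1)\,n_Q\rho.
\]
This is \eqref{eq-upper} with $C=2A(2A/C_r+20C_I+18)$.

In the printed version, we must add $C_1$ times the sum of $r(B_t)$ over the rounds in which $B_t$ is ripe. Each such round activates a ball of radius $r(B_t)/2$. By Step 2, with $u=2n_Q^{-1/(d+1)}$, this sum is at most
\[
n_Qu+\sum_{r>u}r\,(2/r)^{d+1}\le n_Qu+2^{d+2}u^{-d}=6n_Q^{d/(d+1)}.\qedhere
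\]
\end{proof}

\subsection{Auxiliary results}\label{app-aux}

We use two standard inequalities. Chernoff's bound states that a binomial variable with mean $a$ is at most $a/2$ with probability at most $e^{-a/8}$. For the second, let $(\cG_t)$ be any filtration, let $Y_t\in[0,1]$ be $\cG_{t+1}$-measurable, and let $\varepsilon_t=Y_t-\E(Y_t\mid\cG_t)$. If $b_t\in\{0,1\}$ is $\cG_t$-measurable and $\sum_tb_t\le k$, then
\begin{equation}\label{eq-hoeffding}
\P\Big(\Big|\sum_tb_t\varepsilon_t\Big|>u\Big)\le2e^{-2u^2/k},\qquad u>0.
\end{equation}
Indeed, $\exp\sum_{s\le t}b_s(\eta\varepsilon_s-\eta^2/8)$ is a supermartingale by the lemma of \citet{hoeffding}, and one applies Markov's inequality with $\eta=\pm4u/k$. A sum of $k$ independent terms is a special case.

\begin{lemma}\label{lem}
In the setting of Appendix~\ref{app-main}, both versions of the algorithm satisfy $\P(\cE_1^c)\le\rho^2/\tilde r$ and $\P(\cE_2^c)\le n_Q/M$.
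\end{lemma}

\begin{proof}
As a set, every active ball, including the root, equals $B((X_t,p),r)$ for some $t\in[n_Q]$ and $p\in[0,1]$, where $r\ge\tilde r$ is its radius. The price $p$ may depend on the source data, but each $X_t$ is independent of them.

\medskip\noindent\textbf{The event $\cE_2$.} There is nothing to prove if $M=n_Q$. Otherwise $M=S>1$, so $\gamma<\infty$ and $\supp(Q_X)\subset\supp(P_X)$. Cut $[0,1]$ into $1/(2\rho)\le M$ closed intervals $J$ of length $2\rho$. Every large active ball contains one of the boxes $B_{\cX}(X_t,\rho)\times J$. Given $X_t$, the number of source points in such a box is binomial. By Definitions~\ref{def-gamma}--\ref{def-kappa}, Assumption~\ref{ass-Q} and \eqref{eq-scale}, its mean is at least
\[
2c_\gamma c_Q\kappa n_P\rho^{d+1+\gamma}=2c_\gamma c_Q\rho^{-2}\big(M\rho^{d+3}\big)^{\frac{d+3+\gamma}{d+3}}\ge8L/\rho^2.
\]
So the box holds more than $4L/\rho^2$ points, except with probability at most $e^{-L/\rho^2}\le M^{-4}$. Large balls have $\omega(B)\le4L/\rho^2$ and there are at most $n_QM$ boxes, which proves the bound.

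\medskip\noindent\textbf{The event $\cE_1$.} By the \emph{noise} of a set of observations we mean the sum of $Y-f(X,p)$ over the set.

For $s,k\in[n_Q]$, take the first $k$ rounds from $s$ onwards that are credited to the same ball as round $s$, or all of them if there are fewer. Whether round $t$ is among them is known before $Y_t$ is revealed. By \eqref{eq-hoeffding}, their noise exceeds $\sqrt{2kL}$ in absolute value with probability at most $2M^{-4}$. The union over $s$ and $k$ has probability at most $2M^{-2}$, and it covers the target sample of every active ball at every time.

For the source, fix $t$, a dyadic $r\in[\tilde r,1]$ and $g\in r\mathbb Z\cap[0,1]$. There are at most $4n_Q/\tilde r$ such choices. Condition on $X_t$ and on all source covariates and prices, and sort by price the source points with covariate in $B_{\cX}(X_t,r)$. Let $W_{ij}$ consist of the last $i$ of them with price at most $g$ and the first $j$ with price above $g$, whenever these exist. The source sample of $B((X_t,p),r)$ is one of the sets $W_{ij}$ for $g=r\lfloor p/r\rfloor$. By \eqref{eq-hoeffding}, the probability that the noise of some $W_{ij}$ exceeds $\sqrt{2(i+j)L}+(i+j)\rho$ in absolute value is at most
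\[
\sum_{i,j\ge0}2M^{-4}e^{-2(i+j)\rho^2}=\frac{2M^{-4}}{(1-e^{-2\rho^2})^2}\le2M^{-4}\rho^{-4}\le2M^{-3}.
\]
The union over $t$, $r$ and $g$ has probability at most $8M^{-2}/\tilde r$.

Together, the two unions have probability at most $10M^{-2}/\tilde r\le10\rho^8/\tilde r\le\rho^2/\tilde r$. Outside them, a ball $B$ with $m$ source and $k$ target observations has noise of absolute value at most
\[
\sqrt{2mL}+\sqrt{2kL}+m\rho\le2\sqrt{(m+k)L}+m\rho\le n(B)\{\conf(B)+\rho\}.
\]
All these observations lie in $B$, where $f$ is within $C_Ir(B)$ of $f(c(B))$. Hence $\cE_1$ holds.
\end{proof}

\section{Proof of Theorem~\ref{thm-lower}}\label{app-lower}

\begin{proof}
Let $K=\lfloor N^{1/(d+3)}\rfloor+1$, $w=1/(3K)$ and $\lambda=\Lip\wedge1$. Then
\begin{equation}\label{eq-K}
2\le K\le2N^{1/(d+3)},\qquad n_Q\le K^{d+3},\qquad\kappa n_PK^{-\gamma}\le K^{d+3}.
\end{equation}
Let $J_k=((k-1)w,kw)$ for $k\in[K]$, and let $G$ be the union of the closed middle halves of these intervals. For $j\in[K]^d$, define the cell $D_j=J_{j_1}\times\dots\times J_{j_d}$.

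\medskip\noindent\textbf{Step 1. Constructing the instances.} Under both $Q_X$ and $P_X$, the coordinates are independent and all but the first are uniform on $G$. The first is uniform on $[0,1/3]$ under $Q_X$. Under $P_X$, it has distribution function
\begin{equation}\label{eq-F}
F(s)=3\{s-\psi(s\bmod w)\},\quad s\in[0,1/3],\qquad\text{where }\psi(u)=u-u^{1+\gamma}.
\end{equation}
Equivalently, $F(kw+u)=3(kw+u^{1+\gamma})$ for $0\le u<w$. So each $J_k$ has mass $3w^{1+\gamma}$, and the remaining mass sits at the endpoints. Consequently
\begin{equation}\label{eq-mass}
Q_X(D_j)=K^{-d},\qquad P_X(D_j)\le K^{-d-\gamma},\qquad Q_X(G^d)=1/2.
\end{equation}
Source prices are independent of the covariates, with density $\kappa$ on $[0,1/2]$ and $2-\kappa$ on $(1/2,1]$.

For $\theta=(\theta_j)_{j\in[K]^d}$ with entries in $\{0,1,\dots,K\}$, let
\[
U_\theta=\bigcup_{j\colon\theta_j\ne0}D_j\times J_{\theta_j},\qquad f_\theta(z)=\tfrac12+\lambda\,\mathrm{dist}\big(z,\R^{d+1}\setminus U_\theta\big)\in\big[\tfrac12,\tfrac12+\tfrac w2\big].
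\]
Revenues in both markets are Bernoulli with mean $f_\theta$. If $x\in D_j\cap G^d$ and $\theta_j\ne0$, then every price outside $J_{\theta_j}$ loses at least $\lambda w/4$ against the midpoint of $J_{\theta_j}$.

\medskip\noindent\textbf{Step 2. Verifying that they belong to $\mathcal I$.} The function $f_\theta$ is $\lambda$-Lipschitz, and the exploration coefficient is exactly $\kappa$.

Each factor of $Q_X$ gives mass between $r$ and $12r$ to an interval of radius $r\le1$ centred in its support. The upper bound holds because the densities are at most $6$. The mass is at least $3r$ if $r\le w$, at least $3w\lfloor r/w\rfloor\ge r$ if $w<r<1/3$ by periodicity, and one if $r\ge1/3$. Thus Assumption~\ref{ass-Q} holds for every $c_Q\le1$, with $C_Q=12^d$.

The function $\psi$ is concave with $\psi(0)=0$, hence subadditive. It is non-decreasing on $[0,1/3]$, because $1+\gamma\le3^\gamma$ for finite $\gamma$ and $\psi(u)=u$ for $\gamma=\infty$. For $[s,s+\ell]\subset[0,1/3]$ we have $(s+\ell)\bmod w\le(s\bmod w)+\ell\le1/3$, and so
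\[
F(s+\ell)-F(s)\ge3\{\ell-\psi(\ell)\}=\ell^\gamma\cdot3\ell.
\]
Let $x\in\supp(Q_X)$. If $r\le1/3$, then $[x_1-r,x_1+r]$ meets $[0,1/3]$ in an interval of length $\ell\ge r$, which gives $P_X(B_{\cX}(x,r))\ge r^\gamma Q_X(B_{\cX}(x,r))$. If $r>1/3$, both masses equal one. Equality holds when $x_1=0$ and $r<w$. Hence the transfer exponent is exactly $\gamma$, and every $c_\gamma\le1$ is admissible.

\medskip\noindent\textbf{Step 3. The regret of one round.} Fix a policy, a round $t$, a cell $D_j$ and all entries of $\theta$ except $\theta_j$. Let $\P_k$ be the joint law of the source data, the first $t-1$ rounds and the policy's random seed when $\theta_j=k$. For $k\in[K]$, let $O_k$ count the source and target observations among these that fall in $D_j\times J_k$.

The reward functions under $\P_0$ and $\P_k$ differ only on $D_j\times J_k$. For $0\le\delta\le w/2$, the Kullback--Leibler divergence of $\mathrm{Bernoulli}(1/2)$ from $\mathrm{Bernoulli}(1/2+\delta)$ is $-\frac12\log(1-4\delta^2)\le w^2$. The chain rule, \eqref{eq-mass} and \eqref{eq-K} therefore give
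\[
\frac1K\sum_{k=1}^K\KL(\P_0,\P_k)\le\frac{w^2}K\sum_{k=1}^K\E_0(O_k)\le\frac{w^2}K\big(n_QK^{-d}+\kappa n_PK^{-d-\gamma}\big)\le2w^2K^2=\frac29.
\]
For $x\in D_j$, let $p_t(x)$ be the price that the policy would post if $X_t=x$. The events $E_k=\{p_t(x)\in J_k\}$ are disjoint. By Pinsker's inequality, $\P_k(E_k)\le\P_0(E_k)+\sqrt{\KL(\P_0,\P_k)/2}$. By the concavity of the square root,
\[
\frac1K\sum_{k=1}^K\P_k(E_k)\le\frac1K+\frac13\le\frac56.
\]

Now draw the entries of $\theta$ independently and uniformly from $[K]$. The covariate $X_t$ is independent of $\theta$ and of the past, and it lies in $G^d$ with probability $1/2$. Given $X_t=x\in D_j\cap G^d$, the price misses $J_{\theta_j}$ with probability at least $1/6$. Summing over $t$, the regret averaged over $\theta$ is at least
\[
n_Q\cdot\frac12\cdot\frac16\cdot\frac{\lambda w}4=\frac{\lambda n_Q}{144K}\ge\frac{\lambda}{288}\,n_QN^{-1/(d+3)}.\qedhere
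\]
\end{proof}

\end{document}
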